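# Fréchet Stationarity in Direct Search with Hidden Constraints and Embedded Monte Carlo Computations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study direct search when a Monte Carlo simulation estimates the objective and reports infeasibility only by failing. We show that the iteration of Chen and Kelley can miss the Clarke–Jahn stationary points claimed for it, and we give a cached, multilevel variant with a stronger guarantee. We assume that the simulation is consistent and returns good values on sufficient volume near each feasible point. Then, with probability one, every accumulation point is feasible and is optimal up to an explicit error at every small scale. If the errors are of order $N^{-1/2}$ and the sample size at scale $h$ satisfies $h^2N\to\infty$, these points are Fréchet stationary. The theory covers sample average tests of Lipschitz constraints with nondegenerate noise and bounded third moments, even when the feasible set has no interior. Given bound constraints and an error bound, one version of the method converges to a single point. The method repeats calls, and its stencil size is exponential in the dimension.

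**Keywords** Sampling Methods, Monte Carlo Simulation, Hidden Constraints, Fréchet Stationarity

**Mathematics Subject Classification** 65K05, 90C15, 90C56

## 1 Introduction

In this paper we strengthen the convergence theory of stencil-based direct search for

$$\min_{x\in\mathcal D} f(x).\tag{1}$$

The only access to the problem is a simulation with adjustable sample size $N$. Its output $\tilde f(x,N)$ is either an estimate of $f(x)$ or the failure flag $\infty$. The flag can be wrong, and no constraint values are reported.

Our starting point is Theorem 1 of Chen and Kelley [4]. There $f$ is Lipschitz continuous, $\mathcal D$ is regular, and the sample size at scale $h$ satisfies

$$h\sqrt{N_{MC}(h)}\to\infty\quad\text{as } h\to0.\tag{2}$$

The theorem assumes that the iteration never breaks down and that stencil failure occurs infinitely often. It asserts Clarke–Jahn stationarity for the accumulation points of the iterates at which the stencil fails.

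We modify the iteration and add a volume condition. The examples in § 1.1 and § 3.4 show that some change of each kind is necessary. In the setting of [4] we then prove that, with probability one (w.p.1), every accumulation point $x^*$ of the entire iteration is feasible and satisfies

$$f(y)\ge f(x^*)-\frac{C}{\sqrt{N_{MC}(h)}}\qquad\text{for all } y\in\mathcal D \text{ with } \|y-x^*\|\le h/2\tag{3}$$

at all small scales $h=2^{-j}$. Under (2) this gives Fréchet stationarity, which excludes all first-order descent. Faster growth of $N_{MC}$ gives higher-order conditions. We assume neither regularity of $\mathcal D$ nor anything about the course of the iteration. The general result, Theorem 1, also allows lower semicontinuous objectives, and it applies to sample average constraints without any constraint qualification.

Later work on stochastic direct search with vanishing steps proves Clarke stationarity. This includes StoMADS [3], its extension to constraints whose noisy values can be observed [7], and the unconstrained methods in [15, 16]. The method in [16] uses $O(h^{-2-\varepsilon})$ samples per iteration when the noise has enough moments. For fixed dimension, our iterations can be run in the setting of [4] with $h^{-2}$ times a power of $\log(1/h)$ samples and no moment condition, provided $\mathcal D$ has positive lower volume density.

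Stronger conclusions are known when the sampling radius does not shrink. Audet, Bouchet, and Bourdin [1] use a covering step to obtain local minimizers on domains contained in the closure of their interior. Greenstein and Hallak [9] obtain directional stationarity on convex sets. Both papers use exact values and exact feasibility information. Blind random search tolerates noise [19], but keeps sampling the whole domain. We know of no earlier proof of Fréchet stationarity with noisy hidden constraints and a vanishing stencil. With a fixed radius, our theorem also gives a Monte Carlo counterpart of the result in [1].

Several of our tools are borrowed. Caching is used in the computations of [4]. Keeping samples at many resolutions is the idea of DIRECT [12], analyzed for hidden constraints in [8], and COMPASS [10] refines around the best point found so far. Order statistics of repeated calls are a classical way to increase confidence [14]. Space-filling curves are familiar in global optimization [18].

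The rest of this section gives the background and assumptions. We prove the convergence theorems in § 2 and verify their hypotheses for two models in § 3. Our results are asymptotic, and we report no numerical experiments.

Throughout, $\mathcal D\subset R^n$ is nonempty and closed and $f:\mathcal D\to R$ is lower semicontinuous. We use the maximum norm, write $B(x,r)$ for a closed ball and $|W|$ for Lebesgue measure, and set $\Omega=[0,1]^n$.

### 1.1 Stencil-Based Direct Search Methods

Algorithm **general_mc** of [4] calls the simulation at $x$ and at the points $x+hv$, for $v$ in a finite set of directions. It moves to the best stencil point if that point appears better than $x$. Otherwise the stencil fails and $h$ is halved. Since $h$ never grows, false failures can stop the iteration short.

To see this, take $\mathcal D=R$, $f(x)=x$, directions $\pm1$, and $\tilde f(x,N)=x+Z/\sqrt N$, with a fresh standard normal $Z$ at each call. Let (2) hold, with $h^2N_{MC}(h)\le\log(1/h)$ for small $h$. The schedule in [4, (18)] has both properties.

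The stencil fails whenever $Z\le-h\sqrt{N_{MC}(h)}$ at the center and $Z\ge0$ at both neighbors. This event has positive probability at each scale, and probability at least $h^{2/3}$ for small $h$. The expected distance traveled at a small scale $h$ is therefore at most $h^{1/3}$, which is summable over the dyadic scales. So w.p.1 the stencil fails infinitely often and the iterates converge to a finite point, at which $f'=1$.

All hypotheses of [4, Theorem 1] hold here, so that theorem is false as stated. See [11] for related nonconvergence results with random directions.

### 1.2 Hidden Constraints

The optimality condition in [4] is

$$f^\circ(x^*;v):=\limsup_{\substack{y\to x^*,\ t\downarrow0\\ y,\,y+tv\in\mathcal D}}\frac{f(y+tv)-f(y)}{t}\ge0\quad\text{for } v\in T_{\mathcal D}(x^*),\tag{4}$$

where $T_{\mathcal D}$ is the Clarke tangent cone. A point $x^*\in\mathcal D$ is *Fréchet stationary* if

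$$f(y)\ge f(x^*)-o(\|y-x^*\|)\quad\text{as } y\to x^* \text{ in }\mathcal D.\tag{5}$$

Taking $y=x^*$ in (4) shows that (5) implies $f^\circ(x^*;v)\ge0$ whenever $x^*+tv\in\mathcal D$ for small $t>0$. These are the directions treated in the proof in [4].

If $f$ has Lipschitz constant $L$ and $T_{\mathcal D}(x^*)$ has an interior point $w$, as assumed in [2], then (5) implies all of (4). Indeed, for $v\in T_{\mathcal D}(x^*)$ and $\varepsilon>0$, the vectors $\varepsilon w$ and $v+\varepsilon w$ are interior to the cone, and interior vectors are feasible directions [5, Theorem 2.5.8]. The choice $y=x^*+t\varepsilon w$ then gives $f^\circ(x^*;v)\ge-L\varepsilon\|w\|$.

The converse fails, since the maximizer of $-|x|$ satisfies (4). Moreover, without the interior point, (4) can fail at a minimizer. For $f(x)=|x_1|$ on the curve $x_2=\max(x_1,0)^2$ one has $f^\circ(0;(1,0))=-1$. Condition (5) holds at every local minimizer on every set.

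### 1.3 The Embedded Monte Carlo Simulation

The algorithm works on levels $j=1,2,\dots$. Level $j$ has a scale $h_j$, a sample size $N_j$, a spacing $\eta_j$, a quantile level $\tau_j$, and a rounding unit $\rho_j$. We require

$$0<h_j/2\le h_{j+1}\le h_j\le1,\qquad 0<\eta_j\le\min(h_j/8,\,2^{-j}),\qquad 0<\tau_j\le1/4.\tag{6}$$

The $N_j$ are nondecreasing and unbounded, and the $\rho_j$ are strictly decreasing integer powers of 2. The main case is $h_j=2^{-j}$ and $N_j=N_{MC}(h_j)$. Concrete choices are given in § 3.1. Put

$$\mu_j=(n+1)\eta_j^n\log(1/\eta_j),\qquad R_j=\lceil 2(n+1)\tau_j^{-2}\log(1/\eta_j)\rceil.\tag{7}$$

For real $t$ let $G_j(z,t)=Prob(\tilde f(z,N_j)\le t)$, which we take to be Borel measurable in $z$.

**Assumption 1**

*(A1) Consistency. If $j_m\to\infty$, $z_m\to x$, and $G_{j_m}(z_m,t_m)>\tau_{j_m}/2$ for all $m$, then $x\in\mathcal D$ and $\liminf t_m\ge f(x)$.*

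*(A2) Visibility. There is a nonincreasing sequence $e_j\to0$ such that, for each $b>0$, all sufficiently large $j$, and all $y\in\mathcal D\cap B(0,b)$, the set*

$$W_j(y)=\{z\in B(y,h_j/8)\mid G_j(z,f(y)+e_j)\ge2\tau_j\}$$

*has measure at least $\mu_j$.*

This is a quantile version of epi-convergence [17, Chapter 7]. Condition (A1) carries no rate, and the points of $W_j(y)$ need not be feasible. The algorithm does not use $e_j$.

For our second theorem we add bound constraints and a rate in (A1).

**Assumption 2** *We have $h_j=2^{-j}$, $\mathcal D\subset\Omega$, and $\tilde f=\infty$ outside $\Omega$. For all large $j$ we have $e_j\le\rho_j$, and whenever $G_j(z,t)>\tau_j/2$ there is $y\in\mathcal D\cap B(z,h_j/8)$ with $f(y)\le t+\rho_j$.*

## 2 Convergence Theory

For each $j$, tile $R^n$ by a lattice of closed cubes of side $\eta_j$ and draw one uniform point in each cube, independently. If $z$ is one of these points, we call $(z,j)$ a *node* of level $j$. The *stencil* $S_j(x)$ is the set of nodes of level $j$ in $B(x,h_j)$. It is nonempty and has at most $(2h_j/\eta_j+2)^n$ elements.

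To *evaluate* $(z,j)$, make $R_j$ calls to $\tilde f(z,N_j)$ and let $q(z,j)$ be the $\lceil\tau_jR_j\rceil$-th smallest output, failures included. Store the *value* $u(z,j)=\rho_j(\lceil q(z,j)/\rho_j\rceil+4)$, with $u=\infty$ if $q=\infty$. For finite $q$,

$$q+4\rho_j\le u<q+5\rho_j.\tag{8}$$

Given the node locations, the calls at one node are independent and have the law of $\tilde f(z,N_j)$. Calls at different nodes may be dependent. For the analysis we regard all nodes and outputs as drawn in advance. An implementation draws them when needed.

Evaluated nodes are kept in a cache. A cached node $(z,l)$ is *retired* once all of $S_1(z),\dots,S_{l+1}(z)$ are cached, and is *active* until then.

```
cached_mc(x_0)
  Evaluate the nodes of S_1(x_0).
  for k = 1, 2, ... do
    v_k = the least value of an active node
    if v_k < ∞ then
      choose an active node (x_k, l_k) with u(x_k, l_k) ≤ v_k + 6 ρ_{l_k}
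    else
      let (x_k, l_k) be the active node that was evaluated first
    end if
    i_k = the least i such that S_i(x_k) contains an uncached node
    Evaluate the uncached nodes of S_{i_k}(x_k).
  end for
```

We call $(x_k,l_k)$ the *center*. Since it is active, $i_k\le l_k+1$. A cached node of the highest cached level is always active, so the iteration cannot break down. The point $x_0$ need not be feasible.

Two features drive the analysis. The poll always takes place at the coarsest unfinished scale, so an accumulation point is tested at every scale. Also, retirement removes a falsely low value once its surroundings have been examined more accurately.

The first lemma contains all the probability that we need.

**Lemma 1** *Let (A2) hold. Then w.p.1, for each positive integer $b$ there is $J(b)$ such that the following hold for all $j\ge J(b)$.*

1. *Every node $(z,j)$ with $\|z\|\le b$ and $q(z,j)<\infty$ satisfies $G_j(z,q(z,j))>\tau_j/2$.*
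2. *For every $y\in\mathcal D\cap B(0,b)$ there is a node $p_j(y)=(y_j,j)$ with $\|y_j-y\|\le h_j/4$ and $q(y_j,j)\le f(y)+e_j$.*

*Proof* Fix $b$. Let $\hat G(t)$ be the fraction of the outputs at $(z,j)$ that are at most $t$. Then $q(z,j)\le t$ exactly when $\hat G(t)\ge\tau_j$. Call the node *accurate* if $\sup_t|\hat G(t)-G_j(z,t)|<\tau_j/2$.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] says that the empirical distribution function of $R$ independent, identically distributed samples has uniform error at least $\varepsilon$ with probability at most $2e^{-2R\varepsilon^2}$. It applies to outputs in $(-\infty,\infty]$ after composition with $\arctan$. By (7), a node is inaccurate with probability at most $2\eta_j^{n+1}$.

For each cube $Q$ of level $j$ that meets $\mathcal D\cap B(0,b)$, fix a minimizer $y_Q$ of $f$ on the compact set $Q\cap\mathcal D\cap B(0,b)$. For large $j$, the probability that $W_j(y_Q)$ contains no node of level $j$ is

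$$\prod_{Q'}\left(1-\frac{|W_j(y_Q)\cap Q'|}{\eta_j^n}\right)\le\exp(-\mu_j/\eta_j^n)=\eta_j^{n+1},$$

where $Q'$ runs over the cubes of level $j$.

Only $O(\eta_j^{-n})$ cubes meet $B(0,b+1)$, and $\sum_j\eta_j<\infty$. By the Borel–Cantelli lemma, w.p.1 for all large $j$ every node of level $j$ in $B(0,b+1)$ is accurate and every $W_j(y_Q)$ contains such a node.

Accuracy gives part 1. For part 2, take a cube $Q$ containing $y$ and a node $(y_j,j)$ in $W_j(y_Q)$. Then $\|y_j-y\|\le h_j/8+\eta_j\le h_j/4$, and accuracy gives $q(y_j,j)\le f(y_Q)+e_j\le f(y)+e_j$. Finally, intersect these events over $b$. ∎

For the rest of this section we work on the event of Lemma 1 and, for each $b$, fix a choice of the nodes $p_j(y)$. The next lemma shows that retirement never loses a truly good value.

**Lemma 2** *Let $y\in\mathcal D\cap B(0,b)$ and $j\ge J(b)$. If $p_j(y)$ is cached at the start of iteration $k$, then $p_l(y)$ is active for some $l\ge j$, and*

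$$v_k\le u(p_l(y))<f(y)+e_l+5\rho_l\le f(y)+e_j+5\rho_j.$$

*Proof* The cache is finite, so there is a largest $l\ge j$ with $p_l(y)$ cached. By (6),

$$\|y_{l+1}-y_l\|\le h_{l+1}/4+h_l/4\le h_{l+1}.$$

Thus $S_{l+1}(y_l)$ contains the uncached node $p_{l+1}(y)$, and $p_l(y)$ is active. The inequalities follow from (8), Lemma 1, and the monotonicity of $e_j$ and $\rho_j$. ∎

We can now prove the main result.

**Theorem 1** *Let Assumption 1 hold, and let the centers in **cached_mc** be chosen in any permitted way. Then the following hold w.p.1.*

1. *$v_k<\infty$ for all large $k$.*
2. *Every accumulation point $x^*$ of $\{x_k\}$ lies in $\mathcal D$ and has $f(x^*)=f^*:=\limsup_k v_k$. For all sufficiently large $j$,*
$$f(y)\ge f(x^*)-e_j-5\rho_j\qquad\text{for all } y\in\mathcal D\cap B(x^*,h_j/2).\tag{9}$$
3. *If $\{x_k\}$ is bounded, then $i_k\to\infty$ and $v_k\to f^*$.*

*Proof* Suppose that $v_k=\infty$ infinitely often. We claim that every cached node is eventually retired. If not, consider the first evaluated node that is never retired. From some time on it is the oldest active node, so it is the center infinitely often. But a node of level $l$ can be the center at most $l+1$ times, since each time one more of its first $l+1$ stencils is completed. This proves the claim.

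Retirement of $(z,j)$ requires that the level $j$ nodes in all adjacent cubes be cached, along with at least one node of level $j+1$. By induction, every node is eventually cached. Lemma 2, applied to any $y\in\mathcal D$, then makes $v_k$ finite for all large $k$. This contradiction proves part 1.

Now let $x_k\to x^*$ along an infinite index set $K$, and take an integer $b\ge\|x^*\|+1$. Each iteration evaluates a new node of level $i_k$ within distance 1 of $x_k$, and a bounded set contains finitely many nodes of each level. Hence $i_k\to\infty$ along $K$. So does $l_k\ge i_k-1$.

By part 1, the choice of center, and (8), for large $k\in K$ we have

$$q(x_k,l_k)\le v_k+2\rho_{l_k}<\infty.$$

Part 1 of Lemma 1 lets us apply (A1) to these centers and quantiles. We obtain

$$x^*\in\mathcal D\qquad\text{and}\qquad f(x^*)\le\liminf_{k\in K}v_k\le f^*.\tag{10}$$

Fix $j\ge J(b)$ and $y\in\mathcal D\cap B(x^*,h_j/2)$. Choose $k\in K$ with $i_k>j$ and $\|x_k-x^*\|\le h_j/4$. Then

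$$\|y_j-x_k\|\le h_j/4+h_j/2+h_j/4=h_j,$$

so $p_j(y)\in S_j(x_k)$. Because $i_k>j$, this node is already cached. Lemma 2 applies at every later iteration and gives

$$f^*\le f(y)+e_j+5\rho_j.\tag{11}$$

Now (10) and (11) imply (9). Taking $y=x^*$ and letting $j\to\infty$ gives $f(x^*)=f^*$.

Finally, let $\{x_k\}$ be bounded. Every subsequence has a further subsequence along which $x_k$ converges. Along that one we have shown that $i_k\to\infty$ and $v_k\to f^*$. Part 3 follows. ∎

**Corollary 1** *Under Assumption 1, w.p.1 every accumulation point $x^*$ has the following properties.*

1. *If $h_j=2^{-j}$ and $e_j+\rho_j=o(h_j^a)$ for some $a\ge1$, then $f(y)\ge f(x^*)-o(\|y-x^*\|^a)$ as $y\to x^*$ in $\mathcal D$. In particular, $x^*$ is Fréchet stationary.*
2. *If the hypothesis of part 1 holds for every $a$, and $f$ and $\mathcal D$ are semialgebraic, then $x^*$ is a local minimizer.*
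3. *If $h_j\equiv h$, then $x^*$ minimizes $f$ on $\mathcal D\cap B(x^*,h/2)$.*

*Proof* For part 1, use (9) with the $j$ for which $h_j/4<\|y-x^*\|\le h_j/2$.

For part 2, the function $r\mapsto f(x^*)-\min_{\mathcal D\cap B(x^*,r)}f$ is semialgebraic and is $O(r^a)$ for every $a$. A semialgebraic function either vanishes for small $r>0$ or is asymptotic to a nonzero multiple of a power of $r$ as $r\downarrow0$ [6]. So this one vanishes.

For part 3, let $j\to\infty$ in (9). ∎

We next use the freedom in the choice of center. When $v_k<\infty$, consider these two rules.

- The *greedy rule* takes an active node of value $v_k$, keeping the previous center if possible.
- The *ordered rule* uses a fixed continuous map $H$ of $[0,1]$ onto $\Omega$. Among the permitted centers it takes one that minimizes
$$\theta(z,l)=\min\{t\in[0,1]\mid\|H(t)-z\|\le h_l/4\}.$$

Under Assumption 2, nodes of finite value lie in $\Omega$, so $\theta$ is defined for them.

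**Theorem 2** *Let Assumptions 1 and 2 hold. Then the following hold w.p.1.*

1. *With the ordered rule, the centers and the entire sequence of evaluated points converge to a single $x^*\in\mathcal D$, which satisfies (9) for all large $j$.*
2. *With the greedy rule, $\|x_{k+1}-x_k\|\le h_{i_k}$ for large $k$, and $h_{i_k}\to0$. Let $k(m)$ be the first $k$ with $i_k>m$. The number of Monte Carlo samples used before iteration $k(m)$ is*
$$O\Big(\rho_m^{-1}\sum_{j=1}^m(h_j/\eta_j)^nR_jN_j\Big),\tag{12}$$
*with a finite constant that depends on the run but not on $m$. Moreover, there is $J$ such that, for all large $m$, some $\bar x\in\mathcal D\cap B(x_{k(m)},h_m/8)$ satisfies*
$$f(y)\ge f(\bar x)-6\rho_j\qquad\text{for } y\in\mathcal D\cap B(\bar x,h_j/2),\quad J\le j\le m.\tag{13}$$

*Proof* By Theorem 1 the centers eventually have finite values, so they lie in $\Omega$. Hence $i_k\to\infty$, $l_k\to\infty$, and $v_k\to f^*$. Take $J\ge J(2)$ so large that the conditions in Assumption 2 hold for $j\ge J$. Only finitely many nodes of level below $J$ have finite value. Choose $k_0$ so that, for $k\ge k_0$, $v_k$ is finite and none of those nodes is retired during iteration $k$.

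*Monotonicity.* Let $k\ge k_0$ and let $(z,l)$ be active with value $v_k$. If it stays active, then $v_{k+1}\le v_k$. If it is retired during iteration $k$, then $l\ge J$. Lemma 1, Assumption 2, and (8) then give $y\in\mathcal D\cap B(z,h_l/8)$ with

$$f(y)\le q(z,l)+\rho_l\le v_k-3\rho_l.\tag{14}$$

Since $h_l/8+h_{l+1}/4\le h_{l+1}$, the node $p_{l+1}(y)$ belongs to $S_{l+1}(z)$, which is now cached. By Lemma 2,

$$v_{k+1}<f(y)+6\rho_{l+1}\le f(y)+3\rho_l\le v_k.\tag{15}$$

Thus $\{v_k\}_{k\ge k_0}$ is nonincreasing, and $v_k\ge f^*$ for $k\ge k_0$.

*Part 1.* Put $\theta_k=\theta(x_k,l_k)$, $t^*=\liminf\theta_k$, and $x^*=H(t^*)$. We have $\|x_k-H(\theta_k)\|\le h_{l_k}/4\to0$, so $x^*$ is an accumulation point. By Theorem 1 and its proof, $x^*\in\mathcal D$, $f(x^*)=f^*$, and $p_J(x^*)$ is eventually cached.

For every large $k$, Lemma 2 now provides an active node $p_l(x^*)$ with $l\ge J$ and value less than $f^*+6\rho_l\le v_k+6\rho_l$. This node is a permitted center and lies within $h_l/4$ of $H(t^*)$. Therefore $\theta_k\le t^*$ for all large $k$. It follows that $\theta_k\to t^*$ and $x_k\to x^*$. The points evaluated at iteration $k$ are within $h_{i_k}$ of $x_k$, so they converge to $x^*$ too.

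*Part 2.* Let $k\ge k_0$. If $v_{k+1}=v_k$, then by (15) the center was not retired, so it is kept. If $v_{k+1}<v_k$, then the new center was evaluated during iteration $k$, because all older active nodes have value at least $v_k$. In both cases $\|x_{k+1}-x_k\|\le h_{i_k}$.

For $k_0\le k\le k(m)$, all nodes cached at the start of iteration $k$ have level at most $m$. So $v_k$ is an integer multiple of $\rho_m$ in $[f^*,v_{k_0}]$. These iterations therefore use at most $1+(v_{k_0}-f^*)/\rho_m$ centers. Each center accounts for at most one stencil of each level, which gives (12).

For large $m$ we have $k(m)\ge k_0$, and the center at iteration $k(m)$ has level exactly $m$. As in (14), there is $\bar x\in\mathcal D\cap B(x_{k(m)},h_m/8)$ with $f(\bar x)\le v_{k(m)}$. For $y$ and $j$ as in (13),

$$\|y_j-x_{k(m)}\|\le h_j/4+h_j/2+h_m/8\le h_j.$$

Thus $p_j(y)$ is cached, and Lemma 2 gives $v_{k(m)}<f(y)+6\rho_j$. ∎

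## 3 Implementation and Examples

In this section we choose the parameters, verify the assumptions for two simulation models, and show which parts of the theory cannot be strengthened.

### 3.1 Choice of Parameters

Let $h_j=2^{-j}$ and let $N_j=N_{MC}(h_j)$ be any nondecreasing schedule satisfying (2). Then $a_j=\inf_{i\ge j}h_i\sqrt{N_i}$ is nondecreasing and unbounded. Set

$$\eta_j=\min\Big(\frac{h_j}{8},\ \frac{1}{\sqrt{N_j}\,\log^2(N_j+2)}\Big),\qquad \rho_j=h_j\,2^{-\lfloor\frac12\log_2a_j\rfloor}.$$

Use $\tau_j=1/4$ in § 3.2 and $\tau_j=\min(1/4,a_j^{-1/2})$ in § 3.3. Since $h_ja_j^{-1/2}\le\rho_j<2h_ja_j^{-1/2}$, these choices give

$$\mu_j=o(N_j^{-n/2}),\qquad \rho_j=o(h_j),\qquad \tau_jN_j\rho_j^2\to\infty.$$

No Lipschitz constant or noise level is needed.

In Proposition 1(1) and Proposition 2 below, $e_j=O(N_j^{-1/2})=o(h_j)$, so Corollary 1 gives Fréchet stationarity. If Theorem 2 is not needed, one may instead take $\rho_j\le N_j^{-1/2}$. Then (9) becomes (3).

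For example, let $N_j=j^44^j$. Then $h_j/\eta_j=O(j^4)$, $R_j=O(j^3)$, and $\rho_j\ge h_j/j$. A poll at scale $h$ costs $O(h^{-2}\log^{4n+7}(1/h))$ samples, and (12) is

$$O\big(h_m^{-3}\log^{4n+8}(1/h_m)\big).$$

Evaluating every node of level $m$ in $\Omega$ would cost at least of order $h_m^{-n-2}$ samples.

### 3.2 The Model of Chen and Kelley

Assumption 1 of [4] implies that there is $c$ such that, for all large $N$,

$$\begin{aligned}Prob\big(|\tilde f(x,N)-f(x)|\le c/\sqrt N\big)&\ge7/8&&\text{for all } x\in\mathcal D,\\ Prob\big(\tilde f(x,N)<\infty\big)&\le1/8&&\text{for all } x\notin\mathcal D.\end{aligned}\tag{16}$$

We need only (16). The estimates may be biased and may have no moments, and the probability of misclassification need not tend to zero.

**Proposition 1** *Let (16) hold and $\tau_j=1/4$. Then (A1) holds, as do the following.*

1. *Let $f$ have Lipschitz constant $L$ on $\mathcal D$, let $h_j=2^{-j}$, and let (2) hold. Suppose that, for each $b$ and all large $j$,*
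$$|\mathcal D\cap B(y,N_j^{-1/2})|\ge\mu_j\qquad\text{for all } y\in\mathcal D\cap B(0,b).\tag{17}$$
*Then (A2) holds with $e_j=(L+c)/\sqrt{N_j}$. Assumption 2 also holds if $\mathcal D\subset\Omega$, $\tilde f=\infty$ outside $\Omega$, and $\rho_j\sqrt{N_j}\to\infty$.*
2. *Let $h_j\equiv h$. Suppose that $\{z\in\mathcal D\cap B(y,\varepsilon)\mid f(z)\le f(y)+\varepsilon\}$ has positive measure for all $y\in\mathcal D$ and $\varepsilon>0$. Then (A2) holds.*

*Proof* For large $j$, $G_j(z,t)>1/8$ forces $z\in\mathcal D$ and $t\ge f(z)-c/\sqrt{N_j}$. This gives (A1), because $\mathcal D$ is closed and $f$ is lower semicontinuous. When $\rho_j\sqrt{N_j}\to\infty$, it also gives the last condition of Assumption 2, with $y=z$.

In part 1, for large $j$ the set $W_j(y)$ contains $\mathcal D\cap B(y,N_j^{-1/2})$. So (17) gives (A2). If $\rho_j\sqrt{N_j}\to\infty$, then $e_j\le\rho_j$ eventually.

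For part 2, fix a positive integer $m$. For $y\in\mathcal D\cap B(0,m)$, the set

$$E_y=\{z\in\mathcal D\cap B(y,h/16)\mid f(z)\le f(y)+1/m\}$$

has positive measure. By lower semicontinuity, for all $y'\in\mathcal D$ near $y$ we have $E_y\subset B(y',h/8)$ and $f\le f(y')+2/m$ on $E_y$. Finitely many such neighborhoods cover $\mathcal D\cap B(0,m)$. Since $\mu_j\to0$, the corresponding sets $E_y$ all have measure at least $\mu_j$ once $j\ge j_m$, for some $j_m$.

Take the $j_m$ strictly increasing and put $e_j=2/m+c/\sqrt{N_j}$ for $j_m\le j<j_{m+1}$, with $e_j=e_{j_1}$ for $j<j_1$. Then (16) gives (A2). ∎

With the parameters of § 3.1, (17) holds if $\mathcal D$ has positive lower volume density. This means that $|\mathcal D\cap B(y,r)|\ge\gamma r^n$ for some $\gamma>0$, all $y\in\mathcal D$, and all $r\le1$. Compact Lipschitz domains have this property, whether or not they are regular.

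For any compact $\mathcal D$ equal to the closure of its interior, the left side of (17) is positive and continuous in $y$. Hence (17) holds if the $\eta_j$ are small enough. Part 2 needs no such tuning. With Corollary 1 it gives the counterpart of [1] mentioned in § 1.

### 3.3 Sample Average Constraints

Model (16) omits a basic case. A sample mean test of an active constraint fails about half the time, however large the sample is. Assumption 1 allows this.

Let $g_i(x)=E[F_i(x,\xi)]$, $0\le i\le p$, have Lipschitz constant $L$ on $\Omega$. Let $f=g_0$ and

$$\mathcal D=\{x\in\Omega\mid g_i(x)\le0,\ 1\le i\le p\}\ne\emptyset.$$

The simulation forms means $\bar F_i$ from $N$ independent samples of $\xi$. It returns $\bar F_0$ if $x\in\Omega$ and $\bar F_1,\dots,\bar F_p\le0$, and $\infty$ otherwise. We assume, uniformly on $\Omega$, that

- all the $F_i$ have variance at most $\sigma^2$,
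- $F_1,\dots,F_p$ have bounded third absolute moments, and
- the covariance matrix of $(F_1,\dots,F_p)$ has least eigenvalue bounded away from zero.

**Proposition 2** *In this model let $h_j\sqrt{N_j}\to\infty$, $\tau_j\to0$, $\tau_jN_j\to\infty$, and $\mu_j=o(N_j^{-n/2})$. Then Assumption 1 holds with $e_j=C/\sqrt{N_j}$ for some $C$.*

*Assumption 2 also holds if $h_j=2^{-j}$, $\rho_j=O(h_j)$, $\tau_jN_j\rho_j^2\to\infty$, and there is $\kappa$ with*

$$\operatorname{dist}(z,\mathcal D)\le\kappa\max(0,g_1(z),\dots,g_p(z))\qquad\text{for all } z\in\Omega.\tag{18}$$

*Proof* Put $s_j=\sigma\sqrt{2/(\tau_jN_j)}$. If $G_j(z,t)>\tau_j/2$, then $z\in\Omega$, and Chebyshev's inequality gives

$$g_0(z)\le t+s_j,\qquad g_i(z)\le s_j\quad(1\le i\le p).\tag{19}$$

Since $s_j\to0$, (A1) follows by continuity.

For (A2) we first show that

$$\pi=\liminf_{N\to\infty}\ \inf_{z\in\Omega}Prob\big(\sqrt N(\bar F_i(z)-g_i(z))<-L,\ 1\le i\le p\big)$$

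is positive. Take a sequence of pairs $(z,N)$ that realizes the lower limit, and pass to a subsequence along which the covariance matrices converge. Their limit is positive definite. By Lyapunov's central limit theorem, the scaled error vectors converge in distribution to a nondegenerate Gaussian. That Gaussian gives positive mass to the open set $(-\infty,-L)^p$, so $\pi>0$.

Let $y\in\mathcal D$ and $z\in\Omega\cap B(y,N_j^{-1/2})$. Then $g_i(z)\le L/\sqrt{N_j}$ for $i\ge1$. So for large $j$ the constraint test is passed at $z$ with probability at least $3\pi/4$. Choose $c$ with $\sigma^2/c^2\le\pi/4$. Chebyshev's inequality for $\bar F_0$ gives

$$G_j\big(z,f(y)+(L+c)/\sqrt{N_j}\big)\ge\pi/2\ge2\tau_j$$

for large $j$, uniformly in $y$ and $z$. These points $z$ form a set of measure at least $N_j^{-n/2}$, and for large $j$ they lie in $B(y,h_j/8)$. This proves (A2).

Under (18) and (19), a point $y\in\mathcal D$ nearest to $z$ satisfies $\|y-z\|\le\kappa s_j$ and $f(y)\le t+(1+L\kappa)s_j$. Both $s_j$ and $e_j$ are $o(\rho_j)$, and $\rho_j=O(h_j)$. Assumption 2 follows. ∎

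Every nonempty closed $\mathcal D\subset\Omega$ occurs in this model with (18) satisfied. Take $F_1(x,\xi)=\operatorname{dist}(x,\mathcal D)+\xi$ with $\xi$ standard normal. Thus $\mathcal D$ may be a curve or a Cantor set of measure zero. In that case, w.p.1 no evaluated point is feasible, yet every accumulation point is feasible and, with the parameters of § 3.1, Fréchet stationary. The noise in the constraint test is what makes such a set detectable.

### 3.4 Limits of the Theory

The following examples apply to any adaptive, randomized method that sees the problem only through the simulation.

**Visibility cannot be omitted.** For a unit vector $v\in R^2$, let $\mathcal D_v=\{tv\mid0\le t\le1\}$ and $f(tv)=-t$, with exact evaluations and initial point 0. The set is convex, hence regular, and the only stationary point is $v$.

Run the method with the simulation that returns 0 at the origin and fails elsewhere. It makes countably many calls, and the sets $\mathcal D_v\setminus\{0\}$ are disjoint. So for all but countably many $v$, it hits $\mathcal D_v\setminus\{0\}$ with probability zero. For all those $v$ the run on $\mathcal D_v$ has the same law, and the method cannot locate $v$ for each of them.

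**Local minimality cannot be guaranteed when the evaluated points converge.** Suppose that they converge w.p.1 for $f\equiv0$ on $[0,1]$, with exact evaluations. The closure $E$ of the set of evaluated points is then countable and compact. By Fubini's theorem there is a sequence $\{s_m\}$, dense in $[0,1]$, with $Prob(s_m\in E)=0$. Choose $r_m\in(0,1)$ with $Prob(\operatorname{dist}(s_m,E)<r_m)\le2^{-m-1}$, and set

$$U=\bigcup_{m\ge1}(s_m-r_m,s_m+r_m),\qquad f_1(x)=-\operatorname{dist}(x,R\setminus U).$$

With probability at least $1/2$, $E$ misses $U$, and the run on the Lipschitz function $f_1$ coincides with the run on $f$. Its limit has $f_1=0$, while $f_1<0$ on a dense subset of $[0,1]$. So the limit is not a local minimizer. Some error term is therefore unavoidable in part 1 of Theorem 2.

**Assumption 1 alone does not allow convergence to a single stationary point.** Let $n=2$, $f(x)=x_2$, and

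$$\mathcal D_m=\{x\in\Omega\mid x_2\ge\tfrac12-4^{-m}(1+\psi_m(x_1))\},\qquad m\ge1,$$

where $\psi_m(s)=s$ for even $m$ and $\psi_m(s)=1-s$ for odd $m$. These convex polygons decrease to $[0,1]\times[\frac12,1]$. On $\mathcal D_m$ the only stationary point is the minimizer, whose first coordinate alternates between 0 and 1 as $m$ increases.

Let $\tilde f(x,N)$ equal $x_2$ on $\mathcal D_{m(N)}$ and $\infty$ elsewhere, with $m(N)$ nondecreasing. Put $\mathcal D=\bigcap_N\mathcal D_{m(N)}$ and use the parameters of § 3.1. Then (A1) holds because the sets are closed and nested. Condition (A2) holds with $e_j=N_j^{-1/2}$ because $\mathcal D$ has positive lower volume density.

Suppose that a method's iterates converge w.p.1 to the stationary point whenever $m(N)$ is eventually constant. We construct thresholds $1=M_1<M_2<\cdots$ and let $m(N)=m$ for $M_m\le N<M_{m+1}$.

Given $M_1,\dots,M_m$, run the method with $m(N)=m$ for all $N\ge M_m$. Choose an index $k_m\ge m$ and then $M_{m+1}>M_m$ so that, with probability at least $1-2^{-m}$, iterate $k_m$ is within $1/4$ of the minimizer on $\mathcal D_m$ and was computed using only sample sizes below $M_{m+1}$.

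This event has the same probability under the final simulation, in which $m(N)\to\infty$. By the Borel–Cantelli lemma, the first coordinate of the iterates then oscillates w.p.1. Hence Theorem 1 must be stated for accumulation points, and Theorem 2 needs an additional hypothesis.
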